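# DYNAMIC REGRESSION WITH ARBITRARY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When training points arrive one at a time, a least-squares model can be kept nearly optimal at about the cost of reading each new point. The known data structures rely on row sampling, which provably fails for the logistic loss. We show that the conclusion nevertheless holds for *every* convex loss. Vectors $a_t\in\mathbb R^d$ and nonnegative convex functions $f_t$ arrive online, and the task is to maintain a $(1+\epsilon)$-approximate minimizer of $\sum_{i\le t}f_i(\langle a_i,x\rangle)$ for all $t\le T$. Our data structure has total update time $\tilde O(\epsilon^{-1}(Td+\mathrm{poly}(d)))$, hence amortized time $\tilde O(d/\epsilon)$ on long streams. It needs no smoothness or strong convexity, treats the losses as black boxes, and works against an adaptive adversary. Under the Orthogonal Vectors Conjecture, the exponent of $1/\epsilon$ is optimal and deletions cannot be supported. Least squares has neither obstruction. The main tool is a cutting-plane method whose successive queries look almost identical to almost all data points.

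## 1 INTRODUCTION

Logistic regression, support vector machines, and quantile, Poisson and least-squares regression all fit a linear model by solving

$$\min_x\ F(x)=\sum_{i=1}^T f_i(\langle a_i,x\rangle),\tag{1}$$

where $a_i\in\mathbb R^d$ is a feature vector and the convex loss $f_i$ encodes its label. This is empirical risk minimization (ERM) for generalized linear models. On tall dense inputs, interior-point methods solve the static problem in time $\tilde O(Td+\mathrm{poly}(d))$. This was shown for linear programs by van den Brand et al. (2020), and for losses described by self-concordant barriers by Liu et al. (2025).

**Dynamic regression** When the data grow over time, one wants a good solution after every insertion without retraining. For the squared loss, recursive least squares takes $O(d^2)$ time per insertion (Kalman, 1960). The paper *Dynamic Least-Squares Regression* (Anonymous), our starting point, lowered this to $\tilde O(d)$ amortized time at constant accuracy. Jiang et al. (2023) gave a version for adaptive adversaries. These works are motivated by incremental training in general, and the first closes by asking about richer models.

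Their method keeps a small weighted sample of the rows and discards the rest. It cannot work for (1), because logistic regression has no small coresets in the worst case (Munteanu et al., 2018). A point with negligible loss today may determine the optimum tomorrow.

The best general approach we know of uses a cutting-plane method as a mistake-bound learner (Maass & Turán, 1994). It proposes $\tilde O(d/\epsilon)$ models and checks each against all stored data. On dense data this costs $\tilde O(d^2/\epsilon)$ per insertion, so the quadratic dependence returns.

*Is nearly linear update time a special property of the squared loss, or can every convex linear model be retrained this fast?*

We show that every one can, and we determine the price of generality.

### 1.1 OVERVIEW OF OUR RESULTS

We begin with the limits. For least squares, the dependence on $\epsilon$ can be confined to an additive $\mathrm{poly}(d/\epsilon)$ term (Jiang et al., 2023), and a deletion costs $O(d^2)$. The hinge loss allows neither.

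**Theorem 1.1** (Hardness, informal version of Theorem 4.2). *Assume the Orthogonal Vectors Conjecture and let $\gamma>0$. No algorithm maintains a $(1+\epsilon)$-approximate solution under $T$ insertions of hinge losses in total time $T\epsilon^{-1+\gamma}\mathrm{poly}(d)+\mathrm{poly}(d/\epsilon)$. If deletions are also allowed, amortized time $T^{1-\gamma}\mathrm{poly}(d)$ is impossible even for $\epsilon=1$.*

A factor $1/\epsilon$ is therefore needed, and reading a point takes time $d$. Our main result pays only these two factors.

**Theorem 1.2** (Main result, informal version of Theorem 3.1). *For arbitrary nonnegative convex losses, a randomized data structure maintains a $(1+\epsilon)$-approximate solution of (1) under $T$ adaptive insertions in total time*

$$\tilde O\big(\epsilon^{-1}(Td+\mathrm{poly}(d))\big).$$

The Lipschitz constants, the size of the domain and an additive error $\eta$ enter only through logarithms. For a fixed target value $\theta$, the factor $1/\epsilon$ disappears. In total time $\tilde O(Td+\mathrm{poly}(d))$ we keep the loss below $\theta$ until the optimum is within $\eta$ of $\theta$. On tall dense inputs, this matches the cost of one static solve.

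The theorem does not supersede the least-squares results. Its leading term is $Td$ rather than the number of nonzeros, it stores all the data, and our unoptimized additive term is $d^{16}$.

### 1.2 RELATED WORK

**Sampling and continual optimization** Online row sampling (Cohen et al., 2020) extends to $\ell_p$ losses, and to logistic instances with a bounded complexity parameter (Woodruff & Yasuda, 2023). Mavrothalassitis et al. (2024) minimize all prefix sums of smooth, strongly convex functions. They do not need the structure in (1), but their bounds are polynomial in the smoothness and inverse strong-convexity parameters.

**Dynamic linear programs** Nearly or almost linear total time is known for structured programs, such as packing and covering programs (Bhattacharya et al., 2023) and incremental minimum-cost flow (Chen et al., 2024). We borrow the threshold formulation from the flow literature. Bhattacharya et al. also rule out fast fully dynamic algorithms under SETH, and the second half of Theorem 1.1 is in the same spirit.

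**Origins of our tools** We regularize the inscribed-ellipsoid method of Tarasov et al. (1988). Bubeck et al. (2020) used regularized centers to bound movement in a fixed norm when chasing nested bodies. We need a data-dependent metric, controlled at all time scales. Detecting changed rows by verified heavy-hitter sketches over dyadic windows is standard in interior-point methods (van den Brand et al., 2020; Liu et al., 2025). Our sampling lemma follows Ben-Eliezer & Yogev (2020), and our outer loop is a dual form of iterative refinement (Adil et al., 2019).

## 2 PROBLEM FORMULATION

Let $\mathcal X=[-1,1]^d$, $F_t(x)=\sum_{i\le t}f_i(\langle a_i,x\rangle)$ and $\mathrm{OPT}_t=\min_{\mathcal X}F_t$.

**Definition 2.1** (Dynamic $\epsilon$-ERM). *The parameters $T$ and $\epsilon,\eta\in(0,1]$ are given. At step $t\le T$ the algorithm receives $(a_t,f_t)$, which may depend on its earlier outputs. It must return $x\in\mathcal X$ with $F_t(x)\le(1+\epsilon)\mathrm{OPT}_t+\eta$.*

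**Assumption 2.2.** We have $\|a_t\|_1\le1$. For a known $D\ge1$, each $f_t:[-1,1]\to[0,D]$ is convex. A unit-cost oracle returns $f_t(z)$ and a subgradient $f_t'(z)\in[-D,D]$.

**Remark 2.3.** Any bounded features and any bounded box can be rescaled to this form, at the cost of increasing $D$. Ridge and lasso penalties are sums of $d$ admissible losses. A linear constraint is enforced to high precision by a steep hinge. We count operations on real numbers, including square roots and logarithms.

## 3 DYNAMIC $\epsilon$-ERM DATA STRUCTURE

**Theorem 3.1** (Data structure for dynamic ERM). *Under Assumption 2.2, there are randomized algorithms with the following guarantees, each holding with probability $1-\delta$ against an adaptive adversary.*

1. *Let $\eta<\theta\le2TD$. After each insertion, the first algorithm either returns $x\in\mathcal X$ with $F_t(x)\le\theta$, or halts and correctly reports $\mathrm{OPT}_t\ge\theta-\eta$. Its total time is $\tilde O(Td+d^{16})$.*
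2. *The second algorithm solves dynamic $\epsilon$-ERM in total time $\tilde O(\epsilon^{-1}(Td+d^{16}))$. Its output changes $\tilde O(d/\epsilon)$ times.*

*Here $\tilde O$ hides polylogarithmic factors in $TdD/(\epsilon\eta\delta)$.*

**Notations** Write $z_+=\max(z,0)$, and let $\mathbb B$ be the Euclidean unit ball. For a convex function $R$ and a scale $s\ge1$, define

$$J_R(x,x')=\frac{R(x)+R(x')}2-R\Big(\frac{x+x'}2\Big),\qquad \chi_s(z,z')=\Big(\frac{z-z'}{s+|z|+|z'|}\Big)^2\in[0,1].$$

We derive Theorem 3.1 from a coarse approximation for sums of hinges. Fix $B\ge1$ and a power of two $Z\ge2$. At most $n$ affine functions $z_e(u)=\langle c_e,u\rangle+b_e$, called *pieces*, arrive online, with $|z_e|\le Z$ on $\mathcal X$. Summing over the pieces received so far, put

$$H(u)=\frac1n\sum_e z_e(u)_+,\qquad K=\{u\in\mathcal X:H(u)\le B\}.$$

**Theorem 3.2** (Hinge data structure). *With probability $1-\delta$ against an adaptive adversary, Algorithms 1–3 do the following. After each arrival they either return $x\in\mathcal X$ with $H(x)\le6$, or halt with weights $y_e\in[0,1]$ such that*

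$$\frac1n\sum_e y_ez_e(u)\ge1\qquad\text{for all }u\in K.\tag{2}$$

*The total time is $\tilde O(nd+d^{16})$, and the output changes $\tilde O(d)$ times. Here $\tilde O$ hides polynomials in $B$ and $\log(ndZ/\delta)$.*

### 3.1 TECHNIQUE OVERVIEW

A cutting-plane method makes $\tilde O(d)$ queries. To produce a cut, it only needs the signs of those $z_e$ that are not close to zero. Our aim is to revisit about $n/d$ pieces per query instead of all $n$.

**A stable center** We query the center $x$ of an inscribed ellipsoid $x+E\mathbb B$ that minimizes $R(x)-\ln\det E$, for a convex regularizer $R$. Every cut raises this minimum by a constant. The same increase also bounds the gap $J_R$ between the two centers. We take $R$ to be $d$ times an average of the smoothed hinges

$$\phi_s(z)=\frac{2z_+}{s}+\ln\frac{2Z}{s+|z|},\qquad 1\le s\le Z,\ |z|\le Z.$$

This function is nonnegative and decreasing in $s$. It is continuously differentiable in $z$, with $\phi_s''(z)=(s+|z|)^{-2}$. Hence

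$$J_{\phi_s}(z,z')\ge\chi_s(z,z')/8.\tag{3}$$

At scale $s=1$, a unit of progress can therefore change only an $O(1/d)$ fraction of the pieces appreciably.

**Sampling with scales** We can only afford to build $R$ from a sample. The sample is not a coreset: an adversary can push the solution to where one sampled hinge is huge, making $R$ far too large. We therefore give each sampled piece its own scale $s_e$. We lower the scale only after proving that $z_e/s_e$ will stay below $\mathrm{poly}(d)$ on $K$. Bounded terms can be estimated from a uniform sample.

A large scale leaves a piece unprotected when the center lies near its kink. The key step, Lemma 3.9, shows that near-optimality of the center allows only an $O(1/d)$ fraction of such pieces.

**Implementation** For a large constant $C_0$, set

$$\Lambda=30dB+3d\ln(2Z),\qquad M=80Bd^2\Lambda,\qquad N=\lceil100\Lambda\rceil,$$

$$m=C_0Md\ln(dZ/\delta),\qquad p=\min(1,m/n),\qquad \zeta=\frac1{100d},\qquad \tau=\frac1{8(1+\log_2N)}.$$

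The data structure keeps a possibly stale value $\bar z_e$ for each piece, and the coefficients of the affine function

$$h(u)=\frac1n\sum_{e:\,\bar z_e>0}z_e(u).$$

It also keeps a sample $S$ with scales $s_e$, and *cuts* $h_1,\dots,h_j$, which are earlier versions of $h$. These define

$$\beta(u)=\frac1{pn}\sum_{e\in S}\frac{z_e(u)_+}{s_e},\qquad R(u)=\frac d{pn}\sum_{e\in S}\phi_{s_e}(z_e(u)),$$

$$\Gamma(u)=\max\{0,h_1(u),\dots,h_j(u)\}+\frac{\beta(u)}{3B},$$

$$P=\{u\in\mathcal X:h_1(u),\dots,h_j(u)\le5\},\qquad Q=\{u\in\mathcal X:\Gamma(u)\le5B\}.$$

A pair $(x,E)$ with $E\succ0$ is *admissible* if $x+E\mathbb B\subseteq P$. Its potential is $\Psi(x,E)=R(x)-\ln\det E$, and $v$ is the infimum of $\Psi$ over admissible pairs. Initially $j=0$, $S=\emptyset$ and $x_0=$ RECENTER().

---

**Algorithm 1** UPDATE($z_e$)

1. Set $\bar z_e\leftarrow z_e(x_j)$. With probability $p$, add $e$ to $S$ with $s_e\leftarrow Z$.
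2. While $h(x_j)>5$: set $j\leftarrow j+1$, $h_j\leftarrow h$ and $x_j\leftarrow$ RECENTER(), then call MOVE($j$).
3. Return $x_j$.

**Algorithm 2** RECENTER()

1. Find $u_0\in\mathcal X$ with $\Gamma(u_0)\le\min_{\mathcal X}\Gamma+1$. If $\Gamma(u_0)>4$, halt with the weights of Lemma 3.6.
2. For each $e\in S$ with $s_e>1$, find $u\in Q$ with $z_e(u)\ge\max_Qz_e-1$. If $z_e(u)\le Ms_e/4$, halve $s_e$ and go to line 1.
3. Find an admissible $(x,E)$ with $\Psi(x,E)\le v+\zeta$, and return $x$.

**Algorithm 3** MOVE($j$)

For $k=0,1,\dots$, as long as $2^k$ divides $j$, process the *window* $(i,j)$ with $i=j-2^k$:

1. Find all $e$ with $|\xi_e|\ge\tau$, where $\xi_e=(z_e(x_j)-z_e(x_i))/(1+|\bar z_e|)$.
2. For these $e$, set $\bar z_e\leftarrow z_e(x_j)$ and update $h$.

---

We write $P_j,R_j,\Psi_j,v_j,S_j,E_j$ for these objects at the moment $x_j$ is computed, and $n_j$ for the number of pieces at that moment. Until Lemma 3.11, the search in MOVE is taken to be exact. Complete proofs are in Appendix B.

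### 3.2 CORRECTNESS

The sample is needed only for bounded quantities.

**Lemma 3.3** (Robust sampling). *With probability $1-\delta/2$, at all times and for all $u,u'\in\mathcal X$:*

- *(a)* $|S|\le3pn$;
- *(b)* $\frac1{pn}\sum_{e\in S}\min(z_e(u)_+,M)\le2H(u)+1$;
- *(c)* $\sum_e\chi_1(z_e(u),z_e(u'))\le\frac2p\sum_{e\in S}\chi_1(z_e(u),z_e(u'))+\frac nd$.

We assume this event from now on. The next three lemmas justify both kinds of output.

**Lemma 3.4** (Stale values suffice). *Whenever UPDATE tests $h(x_j)$, every piece satisfies $|z_e(x_j)-\bar z_e|\le\frac14(1+|\bar z_e|)$. Consequently every returned point has $H\le6$.*

**Lemma 3.5** (Scales are safe). *At all times, $\beta\le3B$ on $K$, and $K\subseteq Q$.*

**Lemma 3.6** (Certificate). *If RECENTER halts, then there are $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$ and $\sum_i\lambda_ih_i\ge1$ on $K$. They can be found in time $\tilde O(d^{16})$, and they yield weights satisfying (2).*

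### 3.3 TIME ANALYSIS

One geometric lemma gives both progress and stability.

**Lemma 3.7** (Midpoint lemma). *Let $P$ be any convex body and $R$ any convex function on it. For admissible pairs $(x,E)$ and $(x',E')$, let $\gamma=\frac12(\Psi(x,E)+\Psi(x',E'))-v$. Then $J_R(x,x')\le\gamma$. If moreover $x\notin x'+E'\mathbb B$, then $\gamma\ge1/66$.*

**Lemma 3.8** (Few centers). *We have $0\le v_j\le2\Lambda$ and $v_{j+1}\ge v_j+1/50$, so every center has index at most $N$. For $i<j$,*

$$J_{R_i}(x_i,x_j)\le\tfrac12(v_j-v_i)+\zeta.$$

Call $e\in S_j$ *exposed* at step $j$ if its scale at that moment satisfies $s_e>1$ and $|z_e(x_j)|<s_e$. For these pieces, $\chi_{s_e}$ need not control $\chi_1$.

**Lemma 3.9** (Few exposed pieces). *At each step, at most $128pn/d$ pieces are exposed.*

An exposed piece could not be rescaled, so it varies enormously over $Q$. A tiny move of the center in one of $d$ fixed directions then makes it contribute to $J_R$. Such a move barely changes $\Psi$, so Lemma 3.7 limits the number of contributors.

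**Lemma 3.10** (Stability on all the data). *For $i<j$,*

$$\sum_{e\le n_i}\chi_1(z_e(x_i),z_e(x_j))\le\frac nd\big(259+32(v_j-v_i)\big).$$

Over the windows of any one length, the right side sums to $\tilde O(n)$. A sketch then finds the changed pieces at cost $\tilde O(d)$ per unit of this sum.

**Lemma 3.11** (Amortized update time). *With additional failure probability $\delta/2$, Algorithms 1–3 can be implemented in total time $\tilde O(nd+d^{16})$.*

Lemmas 3.3–3.11 prove Theorem 3.2.

### 3.4 FROM HINGES TO GENERAL LOSSES

A *tangent* of a convex function $g$ is an affine minorant $z\mapsto g(w)+g'(w)(z-w)$.

**Lemma 3.12** (Few hinges). *Let $g:[-1,1]\to[0,3D]$ be convex, with oracle subgradients in $[-2D,2D]$. Let $0<\mu\le D$ and $q\ge2\log_2(3D/\mu)+2$. In time $O(q^2)$ one can find at most $q$ tangents $\pi_k$ of $g$ with*

$$\frac1q\sum_k(\pi_k)_+\ \le\ g\ \le\ 2\sum_k(\pi_k)_++2\mu.$$

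This approximation is crude. We apply it to what remains of each loss after subtracting an affine lower bound, and each certificate improves that bound.

*Proof of Theorem 3.1.* **Part 1.** We maintain a gap $\Delta$ and affine functions $\ell_i$, each a convex combination of $0$ and tangents of $f_i$. Then $g_i=f_i-\ell_i$ satisfies the hypotheses of Lemma 3.12. With $\ell(u)=\sum_i\ell_i(\langle a_i,u\rangle)$, the invariant is

$$u\in\mathcal X,\ F_t(u)\le\theta\quad\Longrightarrow\quad\ell(u)\ge\theta-\Delta.\tag{4}$$

Initially $\Delta=\theta$. Every new point starts with $\ell_i=0$, which preserves (4) because $F_t$ only grows. Since $\ell\le F_t$, (4) implies $\mathrm{OPT}_t\ge\theta-\Delta$. We halt once $\Delta\le\eta$.

While $\Delta>\eta$ we run *phases*. Put

$$q=2\lceil\log_2(12TD/\eta)\rceil+2,\qquad n=qT+1,\qquad B=24q,\qquad \mu=\frac{\Delta}{4T}.$$

The affine functions $\pi_e$ of a phase are $\pi_0=\ell-\theta+\Delta$ and the functions $\pi_{i,k}(\langle a_i,\cdot\rangle)$ given by Lemma 3.12 for each $g_i$. We feed the pieces $z_e=24n\pi_e/\Delta$ to a fresh hinge data structure. We start with $\pi_0$ and the stored points, and continue with new points as they arrive. Since $|\pi_e|\le4TD$, we may take $Z=O(nTD/\eta)$. Note that

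$$F_t(u)=\theta-\Delta+\pi_0(u)+\sum_{i\le t}g_i(\langle a_i,u\rangle),\qquad H=\frac{24}\Delta\sum_e(\pi_e)_+.\tag{5}$$

Suppose the data structure has received all current pieces and returns $x$. Then $\sum_e\pi_e(x)_+\le\Delta/4$. Lemma 3.12 and (5) give $F_t(x)\le\theta-\Delta+\Delta/2+2\mu T=\theta$, and we output $x$.

Suppose instead that it halts with weights $y$, where pieces not yet fed get weight zero. Set

$$\ell_i'=\ell_i+\frac1q\sum_ky_{i,k}\pi_{i,k}.$$

This is a convex combination of $\ell_i$ and the tangents $\ell_i+\pi_{i,k}$ of $f_i$. Let $u\in\mathcal X$ satisfy $F_t(u)\le\theta$. By (4), $\pi_0(u)\ge0$. By (5) and Lemma 3.12, $H(u)\le24q$, so $u\in K$. Now (2) gives

$$\ell'(u)=\theta-\Delta+\pi_0(u)+\frac1q\sum_{e\ne0}y_e\pi_e(u)\ \ge\ \theta-\Delta+\frac1q\sum_ey_e\pi_e(u)\ \ge\ \theta-\Delta+\frac\Delta B.$$

So (4) holds for $\ell'$ with gap $(1-1/B)\Delta$, and the next phase begins. There are at most $1+B\ln(\theta/\eta)=\tilde O(1)$ phases, each costing $\tilde O(Td+d^{16})$.

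**Part 2.** Run Part 1 with accuracy $\epsilon\eta/3$ and thresholds $\theta_k=\eta(1+\epsilon/3)^k$. When a run halts, start the next threshold on all stored data. At $\theta_0$ the output has loss at most $\eta$. At $\theta_k$ with $k\ge1$, we know $\mathrm{OPT}_t\ge(1-\epsilon/3)\theta_{k-1}$, so

$$\theta_k\le\frac{1+\epsilon/3}{1-\epsilon/3}\,\mathrm{OPT}_t\le(1+\epsilon)\mathrm{OPT}_t\le2TD.$$

This proves the approximation guarantee and bounds the number of thresholds by $\tilde O(1/\epsilon)$. Each phase changes the output $\tilde O(d)$ times. In both parts, we divide $\delta$ equally among the phases. $\square$

## 4 HARDNESS RESULT

Our lower bounds use the following conjecture, which is implied by the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Conjecture 4.1** (Orthogonal Vectors). *For no $\gamma>0$ can a randomized algorithm decide in time $n^{2-\gamma}\mathrm{poly}(r)$ whether sets $U,V\subseteq\{0,1\}^r$ of size $n$ contain $u\in U$ and $v\in V$ with $\langle u,v\rangle=0$.*

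**Theorem 4.2** (Hardness of dynamic ERM). *Assume Conjecture 4.1, and fix $\gamma\in(0,1)$ and $c\ge1$. The following hold even for an oblivious adversary, losses $w(z-b)_+$, and $D,1/\eta\le\mathrm{poly}(Td)$.*

1. *Dynamic $\epsilon$-ERM cannot be solved in total time $\tilde O(T\epsilon^{-1+\gamma}d^c+(d/\epsilon)^c)$.*
2. *With insertions and deletions, amortized time $\tilde O(T^{1-\gamma}d^c)$ is impossible even for $\epsilon=1$.*

The reduction stores $U$ as hinge losses and tests the vectors of $V$ one at a time. Raising one extra variable releases the constraints of earlier tests, at a small cost in the objective. This simulates about $1/(\epsilon d)$ rounds of deletions. The proof is in Appendix C.

## 5 CONCLUSION

On long streams, every convex generalized linear model can be kept $(1+\epsilon)$-optimal under adaptive insertions in amortized time $\tilde O(d/\epsilon)$. Fast retraining thus does not require the data to be compressible. It suffices to choose models that rarely force an old point to be reexamined.

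Several questions remain. Can $Td$ be replaced by the input sparsity, and $d^{16}$ by $d^3$ or less? Does the same bound hold under deletions alone? Does it extend to losses of several linear forms, as in multiclass learning?

## REFERENCES

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
- D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
- Anonymous. Dynamic least-squares regression. Manuscript under double-blind review.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
- S. Bhattacharya, P. Kiss, T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023.
- J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.
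- S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. *STOC*, 2024.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *Theory of Computing*, 2020.
- S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.
- R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 1960.
- Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
- W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
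- I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.
- A. Munteanu, C. Schwiegelshohn, C. Sohler, D. P. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.
- S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
- D. P. Woodruff, T. Yasuda. Online Lewis weight sampling. *SODA*, 2023.

**Roadmap** Appendix A states three standard facts. Appendix B proves the lemmas of Section 3, and Appendix C proves the lower bounds.

## A PRELIMINARY

**Fact A.1** (Ellipsoid method; see Bubeck, 2015, Section 2.2). *Let $\kappa\ge2$. Let a convex body in $\mathbb R^r$ lie in $\kappa\mathbb B$, contain a ball of radius $1/\kappa$, and have a separation oracle. Let $f$ be convex on it, with $|f|\le\kappa$ and a first-order oracle. A feasible point within $1/\kappa$ of the minimum value can be found deterministically in $O(r^2\log\kappa)$ iterations. Each uses $O(1)$ oracle calls and $O(r^2)$ other operations.*

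**Fact A.2** (Ville's inequality). *A nonnegative supermartingale starting at $1$ ever exceeds $a$ with probability at most $1/a$.*

**Fact A.3** (Achlioptas, 2003). *Let $\sigma_e$ be independent and uniform in $\{\pm k^{-1/2}\}^k$. For fixed $\xi$, the norm $\|\sum_e\xi_e\sigma_e\|_2$ is within a factor $2$ of $\|\xi\|_2$ with probability $1-2\exp(-\Omega(k))$.*

## B MISSING PROOFS FROM SECTION 3

### B.1 MISSING PROOFS FROM SECTION 3.2

*Proof of Lemma 3.3.* The case $p=1$ is trivial, so let $pn=m$. Let $I_e$ indicate that $e\in S$, and let $\psi_e\in[0,1]$ be a fixed function of the piece $z_e$. The piece is chosen before its coin is tossed. So, conditionally on the past and on $z_e$,

$$\mathbb E\exp(\psi_eI_e)\le\exp(2p\psi_e),\qquad \mathbb E\exp(-\psi_eI_e)\le\exp(-p\psi_e/2).$$

Put $r=m/(2M)$. By Fact A.2, with probability $1-2\exp(-r)$ we have at all times

$$\sum_{e\in S}\psi_e\le2p\sum_e\psi_e+r,\qquad \frac p2\sum_e\psi_e\le\sum_{e\in S}\psi_e+r.$$

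Take a grid in $\mathcal X$ of spacing $1/(112dZ)$. For all grid points $u,u'$, apply these bounds to

$$\psi_e=1,\qquad \psi_e=\min(z_e(u)_+/M,\,1),\qquad \psi_e=\chi_1(z_e(u),z_e(u')).$$

There are $(O(dZ))^{2d}$ such functions, so a union bound applies when $C_0$ is large. This gives (a). On the grid, it also gives (b) and (c) with additive terms $1/2$ and $n/M\le n/(2d)$.

Rounding a point to the grid changes each $z_e$ by at most $1/(112d)$, since $\|c_e\|_1\le Z$. The function $\chi_1$ is $4$-Lipschitz in each argument. By (a), rounding therefore costs at most $5/(112d)$ in (b) and at most $7n\cdot8/(112d)=n/(2d)$ in (c). $\square$

*Proof of Lemma 3.4.* We use $j\le N$ from Lemma 3.8, whose proof does not rely on the present lemma. Let $i$ be the latest index at which $\bar z_e$ was set, so $\bar z_e=z_e(x_i)$. The interval $[i,j]$ splits into at most $2(1+\log_2N)$ dyadic windows. MOVE processed each of them with the present $\bar z_e$ and did not select $e$. Hence

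$$|z_e(x_j)-\bar z_e|\le2(1+\log_2N)\,\tau\,(1+|\bar z_e|)=\tfrac14(1+|\bar z_e|).$$

If exactly one of $z_e(x_j)$ and $\bar z_e$ is positive, the left side equals $|z_e(x_j)|+|\bar z_e|$, so $|z_e(x_j)|\le1/4$. Thus $H(x_j)\le h(x_j)+1/4$. Returned points have $h\le5$. $\square$

*Proof of Lemma 3.5.* We maintain the invariant that $z_e(u)\le Ms_e$ for all $e\in S$ and $u\in K$.

Suppose it holds, and let $u\in K$. Since $s_e\ge1$, we have $z_e(u)_+/s_e\le\min(z_e(u)_+,M)$. Lemma 3.3(b) gives $\beta(u)\le2B+1\le3B$. Each cut is $1/n$ times a sum of distinct pieces, so it is at most $H$. Hence $\Gamma(u)\le B+1$ and $u\in Q$.

An arrival preserves the invariant, because $K$ shrinks and a new scale equals $Z$. When $s_e$ is about to be halved, every $u\in K\subseteq Q$ has $z_e(u)\le Ms_e/4+1\le Ms_e/2$. So halving preserves it too. $\square$

*Proof of Lemma 3.6.* Halting implies $\min_{\mathcal X}\Gamma>3$. For $\lambda\ge0$ with $\sum_i\lambda_i\le1$ and $\alpha\in[0,1]^S$, let

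$$G_{\lambda,\alpha}(u)=\sum_i\lambda_ih_i(u)+\frac1{3Bpn}\sum_{e\in S}\frac{\alpha_ez_e(u)}{s_e}.$$

Then $\Gamma=\max_{\lambda,\alpha}G_{\lambda,\alpha}$, so the minimax theorem gives $\max_{\lambda,\alpha}\min_{\mathcal X}G_{\lambda,\alpha}>3$. The inner minimum is the constant term of $G_{\lambda,\alpha}$ minus the $\ell_1$ norm of its linear part. This is an explicit concave function of at most $N+1+3m=\tilde O(d^4)$ variables. In time $\tilde O(d^{16})$, Fact A.1 finds $(\lambda,\alpha)$ with $G_{\lambda,\alpha}\ge2$ on $\mathcal X$.

On $K$, the second term of $G_{\lambda,\alpha}$ is at most $\beta/(3B)\le1$ by Lemma 3.5. So $\sum_i\lambda_ih_i\ge1$ on $K$. Let $y_e$ be the sum of $\lambda_i$ over the cuts $h_i$ that include piece $e$. These weights satisfy (2). $\square$

### B.2 MISSING PROOFS FROM SECTION 3.3

*Proof of Lemma 3.7.* The average of two admissible pairs is admissible, and $-\ln\det$ is convex. Hence

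$$v\le\tfrac12\big(\Psi(x,E)+\Psi(x',E')\big)-J_R(x,x'),$$

which is the first claim.

For the second, we find an ellipsoid centered at $(x+x')/2$ inside the convex hull of the two given ones. Its volume will be at least $\exp(1/66)$ times the geometric mean of their volumes. The claim then follows from convexity of $R$.

This geometric statement is affinely invariant. After a translation, a simultaneous diagonalization and a rescaling of the axes, the two ellipsoids are

$$-w+(I-\Sigma)\mathbb B\qquad\text{and}\qquad w+(I+\Sigma)\mathbb B,$$

with $\Sigma$ diagonal and $\|\Sigma\|<1$. Measured in units of $\mathrm{vol}(\mathbb B)$, the geometric mean of their volumes is $\bar V=\det(I-\Sigma^2)^{1/2}$.

If $\|\Sigma\|\ge1/2$, then $\bar V\le\sqrt{3/4}$, and the average ellipsoid $\mathbb B$ suffices.

Otherwise, the hypothesis $\|(I+\Sigma)^{-1}2w\|_2>1$ gives $\|w\|_2>1/4$. At a unit vector $y$, the support function of the hull is

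$$\max_\pm\big(\pm\langle w,y\rangle+\|(I\pm\Sigma)y\|_2\big)\ \ge\ 1+|\langle w,y\rangle+y^\top\Sigma y|.$$

Use $(a+b)^2\ge a^2/2-b^2$ and $(y^\top\Sigma y)^2\le y^\top\Sigma^2y$. The square of the support function is then at least $y^\top Wy$, where

$$W=I-\Sigma^2+\tfrac12ww^\top\succ0.$$

So the hull contains $W^{1/2}\mathbb B$. By the matrix determinant lemma,

$$\det W^{1/2}\ge\bar V\,(1+\|w\|_2^2/2)^{1/2}\ge\bar V\sqrt{33/32}\ge\bar V\exp(1/66).\qquad\square$$

*Proof of Lemma 3.8.* Consider line 3 of RECENTER, and put $Q'=\{u\in\mathcal X:\Gamma(u)\le5\}$. Both terms of $\Gamma$ are nonnegative, so $Q'\subseteq P\cap Q$ and $\beta\le15B$ on $Q'$. By Lemma 3.3(a),

$$0\le R\le2d\beta+3d\ln(2Z)\le\Lambda\qquad\text{on }Q'.\tag{6}$$

Also $\Gamma(u_0)\le4$, and $\Gamma\le2Z$ on $\mathcal X$. By convexity,

$$u_0+\tfrac1{2Z}(\mathcal X-u_0)\subseteq Q'.\tag{7}$$

The ball inscribed in this cube shows $v\le\Lambda+d\ln(2Z)\le2\Lambda$. In any admissible pair the columns of $E$ have norm at most $1$. So $\det E\le1$ and $v\ge0$.

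Now let $i<j$. The sample grows and the scales shrink, so $R_i\le R_j$. Also $P_j\subseteq P_i$. A pair admissible at step $j$ is therefore admissible at step $i$, with no larger potential. Lemma 3.7, applied at step $i$ to $(x_i,E_i)$ and $(x_j,E_j)$, gives the bound on $J_{R_i}$.

Finally, $x_i\notin P_{i+1}$, because $h_{i+1}(x_i)>5$. The second claim of Lemma 3.7 thus applies to $(x_i,E_i)$ and any pair admissible at step $i+1$. It gives $v_{i+1}\ge v_i+1/33-\zeta\ge v_i+1/50$. $\square$

*Proof of Lemma 3.9.* Fix step $j$ and define $Q'$ as above. Choose $w_1,\dots,w_d\in Q'-x_j$ to maximize $|\det(w_1,\dots,w_d)|$, which is positive by (7). By Cramer's rule, every vector of $Q'-x_j$ is a combination of the $w_k$ with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Put

$$\lambda=\frac1{d\Lambda},\qquad u_k=x_j+\lambda w_k\quad(k=1,\dots,d).$$

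**Step 1: the gaps are small.** The pair $(u_k,(1-\lambda)E_j)$ is admissible, since its ellipsoid is a convex combination of $x_j+E_j\mathbb B$ and the point $x_j+w_k\in Q'$. By (6), its potential exceeds that of $(x_j,E_j)$ by at most

$$\lambda\Lambda-d\ln(1-\lambda)\le\frac1d+\frac2\Lambda\le\frac{16}{15d}.$$

Lemma 3.7 gives $J_{R_j}(x_j,u_k)\le\zeta+8/(15d)\le1/d$. Therefore

$$\sum_{k=1}^dJ_{R_j}(x_j,u_k)\le1.\tag{8}$$

**Step 2: every exposed piece contributes.** Let $e$ be exposed. The last pass of line 2 did not halve $s_e$, so some $u\in Q$ has $z_e(u)>Ms_e/4$. The point $u'=u_0+(u-u_0)/(5B)$ lies in $Q'$ by convexity, and

$$z_e(u)=5B\,z_e(u')-(5B-1)\,z_e(u_0).$$

So one of $u_0,u'$, call it $u''$, satisfies $|z_e(u'')|\ge Ms_e/(40B)=2d^2\Lambda s_e$. Since $|z_e(x_j)|<s_e$, we get $|\langle c_e,u''-x_j\rangle|\ge d^2\Lambda s_e$.

By the spanner property, some $k$ has $|\langle c_e,w_k\rangle|\ge d\Lambda s_e$. For this $k$, the change $A=|z_e(u_k)-z_e(x_j)|$ is at least $s_e$. Moreover,

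$$s_e+|z_e(x_j)|+|z_e(u_k)|\le3s_e+A\le4A.$$

Hence $\chi_{s_e}(z_e(x_j),z_e(u_k))\ge1/16$. By (3), piece $e$ contributes at least $d/(128pn)$ to the sum in (8). All contributions are nonnegative, so at most $128pn/d$ pieces are exposed. $\square$

*Proof of Lemma 3.10.* Use the scales of step $i$, and evaluate each $\chi$ at $(z_e(x_i),z_e(x_j))$. A piece of $S_i$ that is not exposed has $s_e=1$ or $s_e\le|z_e(x_i)|$. In either case $\chi_1\le4\chi_{s_e}$. By (3) and Lemmas 3.8 and 3.9,

$$\sum_{e\in S_i}\chi_1\le\frac{pn}d\big(128+32J_{R_i}(x_i,x_j)\big)\le\frac{pn}d\big(129+16(v_j-v_i)\big).$$

Now apply Lemma 3.3(c) to the first $n_i$ pieces. It holds for all pairs of points, so it does not matter that $x_j$ is chosen later. $\square$

*Proof of Lemma 3.11.* **Step 1: the search.** Build a balanced binary tree with one leaf for each of the $n$ possible pieces. Draw $\sigma_e$ as in Fact A.3, of dimension $O(\log(nN/\delta))$. Each node $\nu$ stores

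$$Y_\nu=\sum_{e\in\nu}\frac{\sigma_ec_e^\top}{1+|\bar z_e|},$$

summed over the received pieces below it. Setting one $\bar z_e$ takes $\tilde O(d)$ time, including the update of $h$.

For a window $(i,j)$, we have $Y_\nu(x_j-x_i)=\sum_{e\in\nu}\xi_e\sigma_e$. Starting at the root, expand a node if this vector has norm at least $\tau/2$. At each leaf reached, compute $\xi_e$ exactly.

Suppose all these norms are accurate within a factor $2$. Then the search finds exactly the pieces with $|\xi_e|\ge\tau$. Each expanded node has $\sum_{e\in\nu}\min(1,\xi_e^2)\ge\tau^2/16$, and nodes of equal depth are disjoint. The window therefore costs

$$\tilde O(d)\Big(1+\sum_e\min(1,\xi_e^2)\Big).\tag{9}$$

**Step 2: adaptivity.** Fix the adversary's coins and the sampling coins. The run with exact searches is then determined, independently of the $\sigma_e$. On the event of Lemma 3.3 it has at most $2N$ windows. By Fact A.3 and a union bound, with probability $1-\delta/2$ every node is accurate in every window of that run. By induction over time, the implemented run then coincides with it.

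**Step 3: total cost of MOVE.** When a window $(i,j)$ is searched, one of the two values $z\in\{z_e(x_i),z_e(x_j)\}$ satisfies $|z-\bar z_e|\le\frac12(1+|\bar z_e|)$. For the window of length one, this holds for $z_e(x_{j-1})$ by Lemma 3.4. Once that window has been processed, it holds for $z_e(x_j)$, because $\frac14+\tau\le\frac12$. It follows that

$$1+|z_e(x_i)|+|z_e(x_j)|\le(3+|\xi_e|)(1+|\bar z_e|).$$

Hence $\min(1,\xi_e^2)\le16\chi_1(z_e(x_i),z_e(x_j))$. By Lemma 3.10, the cost (9) is at most

$$\tilde O(d)\Big(1+(n_j-n_i)+\frac nd(1+v_j-v_i)\Big).$$

Over the windows of one length, this sums to $\tilde O(d)\big(N+n+\frac nd(N+2\Lambda)\big)=\tilde O(nd+d^2)$. There are $O(\log N)$ lengths.

We also log every change of $\bar z_e$. The cuts that include $e$ then form known intervals of indices. Prefix sums of $\lambda$ give all weights $y_e$ of Lemma 3.6 within the same time bound.

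**Step 4: total cost of RECENTER.** We have $|S|\le3m=\tilde O(d^4)$, so evaluating $\Gamma$ or $R$ with a subgradient costs $\tilde O(d^5)$. Line 1 runs at most $N+2+|S|\log_2Z=\tilde O(d^4)$ times. Each run is followed by at most $|S|$ maximizations over $Q$, which contains the cube (7). By Fact A.1, each of these problems costs $\tilde O(d^7)$, for a total of $\tilde O(d^{15})$.

Line 3 is a convex program in $O(d^2)$ variables. Each inequality $\langle c,u\rangle\le b$ of $P$ becomes $\langle c,x\rangle+\|Ec\|_2\le b$. An admissible pair with $\Psi\le2\Lambda$ has $\det E\ge\exp(-2\Lambda)$ and $\|E\|\le\sqrt d$. We may therefore add the constraint $E\succeq\exp(-2\Lambda)d^{-d}I$ without changing the optimum.

If $o$ is the center of the cube (7), the feasible set contains the ball of radius $1/(16Z)$ about $(o,I/(4Z))$. So Fact A.1 applies with $\log\kappa=\tilde O(d)$. All executions of line 3 together cost $\tilde O(d^{11})$. Adding the $\tilde O(d^{16})$ of Lemma 3.6 completes the proof. $\square$

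### B.3 MISSING PROOFS FROM SECTION 3.4

*Proof of Lemma 3.12.* Take a uniform grid in $[-1,1]$ with $\lceil12D/\mu\rceil$ intervals. For each level $2^k\mu\le3D$ with $k\ge0$, select two tangents, when they exist:

- the tangent at the leftmost grid point with $g'\ge0$ and $g\ge2^k\mu$;
- the tangent at the rightmost grid point with $g'\le0$ and $g\ge2^k\mu$.

Both conditions are monotone along the grid by convexity, so binary search finds these points. There are at most $q$ tangents. Each satisfies $(\pi_k)_+\le g$, which gives the lower bound.

Let $G=\max(0,\max_k\pi_k)$, and let $w$ be a grid point with $g(w)\ge\mu$. Take the largest level not exceeding $g(w)$. If $g'(w)\ge0$, the first tangent of that level touches $g$ at or to the left of $w$ and has nonnegative slope. So $G(w)\ge g(w)/2$. The case $g'(w)\le0$ is symmetric.

Thus $g\le2G+\mu$ on the grid. Both $g$ and $G$ are $2D$-Lipschitz, and the grid spacing is at most $\mu/(6D)$. Hence $g\le2G+2\mu\le2\sum_k(\pi_k)_++2\mu$ everywhere. $\square$

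## C MISSING PROOFS FROM SECTION 4

*Proof of Theorem 4.2.* We may assume $0\notin U$. Call $u\in U$ a *partner* of $v$ if $\langle u,v\rangle=0$.

**Part 1.** Split $V$ into groups of at most $k=\lceil n^{1/(2c)}\rceil$ vectors, and treat each group $v_0,v_1,\dots$ separately. The variables are $x\in[-1,1]^r$ and $y\in[-k,k]$, so $d=r+1$. After rescaling, the losses below satisfy Assumption 2.2 with $D=\mathrm{poly}(rk)$. Set $\epsilon=1/(8rk)$ and $\eta=1/(8r)$.

First insert $y_+$, and insert $6k(1-\langle u,x\rangle)_+$ for each $u\in U$. Then, in round $j=0,1,\dots$, insert

$$6k\big(x_l-v_{j,l}-(y-j)\big)_+\qquad(l=1,\dots,r),$$

and read the output $(x,y)$. The point $(\mathbf 1,j+1)$ has loss $j+1\le k$. So the output has loss at most $\mathrm{OPT}+1/(4r)\le3k$.

If $v_j$ has no partner, then $(v_j,j)$ has loss $j$. Indeed, the hinges of each earlier round $i$ vanish because $j-i\ge1$. Hence the output has $y\le j+1/(4r)$.

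If $v_j$ has a partner $u$, then $v_{j,l}=0$ whenever $u_l=1$. At the output, the hinges of weight $6k$ sum to at most $1/2$ before weighting. Therefore

$$1\le(1-\langle u,x\rangle)_++\sum_{l:\,u_l=1}\big(x_l-(y-j)\big)_++r(y-j)_+\le\tfrac12+r(y-j)_+.$$

So $y\ge j+1/(2r)$, and reading $y$ distinguishes the two cases.

A group uses $T\le n+1+kr$ insertions. The assumed algorithm handles it in time $\tilde O(nk^{1-\gamma}\mathrm{poly}(r))$. Repeat each of the $O(n/k)$ groups $O(\log n)$ times and take majorities. This solves Orthogonal Vectors in time $\tilde O(n^{2-\gamma/(2c)}\mathrm{poly}(r))$, contradicting Conjecture 4.1.

**Part 2.** Take $k=1$, $\epsilon=1$ and $\eta=1/(4r)$. Insert the initial losses once. For each $v\in V$, run round $0$ with $v_0=v$, then delete its $r$ losses.

The optimum is always at most $1$, so the output has loss at most $3$. If $v$ has a partner, then $y\ge1/(2r)$ as above. Otherwise the optimum is $0$, and $y\le1/(4r)$. There are $T=O(nr)$ updates, so the assumed algorithm solves Orthogonal Vectors in time $\tilde O(n^{2-\gamma}\mathrm{poly}(r))$. This again contradicts Conjecture 4.1. $\square$
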